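# Distance to Marginal Parity: Resonant Group Sizes and Sharp Error Bounds for Wasserstein Audits

Claude

*Autonomous unpublished manuscript*

## Abstract

A marginal Wasserstein audit adds up one disparity per sensitive attribute. It vanishes exactly when the score is independent of each attribute. We ask what a small positive value certifies: must the score be close to one that passes all marginal audits simultaneously? Let $\mathsf R$ be the squared $L^2$ distance to the nearest such score, $\mathsf U_{\rm marg}$ the marginal audit and $\mathsf U_{\rm joint}$ the joint disparity. The answer involves three sharp exponents. The linear bound $\mathsf R\lesssim\mathsf U_{\rm marg}$ holds if and only if the group sizes satisfy a non-resonance condition. For two attributes with all intersections present, it says that no nontrivial union of groups of the first has the same size as a union of groups of the second. At resonance, which includes two fair coins, the sharp bound is $\mathsf R\lesssim\mathsf U_{\rm marg}^{1/2}\mathsf U_{\rm joint}^{1/2}$, and we determine the crossover between the two regimes. For independent attributes, the sharp bound with a constant free of their number is $\mathsf R\lesssim\mathsf U_{\rm marg}^{1/3}\mathsf U_{\rm joint}^{2/3}$. Logarithmically many fair coins attain it.

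## 1 Introduction

With several sensitive attributes, demographic parity is often required of each attribute and not of their intersections [2, 4]. This requirement is weaker than joint parity [3, 5], and it can be much cheaper to enforce. Fernandes Machado, Jamotton and Charpentier [1] study a Wasserstein audit for each notion, $\mathsf U_{\rm marg}$ and $\mathsf U_{\rm joint}$, and identify their zero sets. An auditor, however, observes small values and almost never zero.

A small value of $\mathsf U_{\rm joint}$ has a clear meaning, because this quantity is the squared distance to the nearest jointly fair score [6, 7]. A small value of $\mathsf U_{\rm marg}$ says only that each attribute can be corrected cheaply *on its own*, by a correction that may spoil the others. We ask whether one cheap correction can serve all attributes at once. Thus we seek the distance from a score to the zero set of the marginal audit, in terms of the two audits of [1].

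This is an error bound in the sense of Hoffman [8]. The closest positive result we know is due to O'Donnell and Zhao [10], on a problem posed in [9]. They show that a law on the hypercube is within total variation $e^k\sqrt{\mathbf W}$ of a $k$-wise uniform law, where $\mathbf W$ is its Fourier weight on levels $1,\dots,k$. Here there is one such problem at every score level, and the levels are coupled by transport. For calibration, the analogous distance was introduced in [11]. Derhake et al. [12] show that small groupwise calibration error need not imply closeness to a multicalibrated predictor, and that the corresponding gap for multiaccuracy can be exponential in the number of groups. We know of no earlier bound of this kind for marginal Wasserstein parity.

The proofs use three borrowed ideas. The linear program over vertices of a marginal polytope comes from Rassouli, Rosas and Gündüz [13]. Its dual variables are regularized by a sup-convolution, as in Lasry and Lions [14]. The dimension-free bound compares the $L^1$ and $L^2$ norms of a dual variable, as in [10].

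**Contributions.** First, for every law of the attributes we determine the worst-case distance to marginal parity, up to factors that depend only on the support and the smallest cell probability. It is governed by one condition number $\gamma$ (Theorem 1). Second, we characterize the laws for which the marginal audit is equivalent to this distance, and we express $\gamma$ through group sizes for two attributes. Third, we prove a bound with exponent $1/3$ that does not depend on the number of independent attributes, and extend it to lower-order parity (Theorem 2). Fourth, we show that this exponent cannot be improved (Theorem 3). The appendices contain the proofs.

## 2 Marginal audits and the repair target

Let $Z$ be a real score with $\mathbb EZ^2<\infty$. Let $\boldsymbol S=(S_1,\dots,S_d)$ have law $p$ and finite support $\mathcal S$, with $|\mathcal S|\ge2$. Put $p_{\min}=\min_{s\in\mathcal S}p_s$ and $\nu_s=\operatorname{Law}(Z\mid\boldsymbol S=s)$. The audits of [1] are
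$$
\mathsf U_j=\inf_\nu\sum_a\mathbb P(S_j=a)\,W_2^2\big(\operatorname{Law}(Z\mid S_j=a),\nu\big),\qquad
\mathsf U_{\rm marg}=\sum_j\mathsf U_j,\qquad
\mathsf U_{\rm joint}=\inf_\nu\sum_sp_sW_2^2(\nu_s,\nu).
$$
Equivalently, $\mathsf U_j$ and $\mathsf U_{\rm joint}$ are the minima of $\mathbb E(Z-Y)^2$ over $Y\perp S_j$ and over $Y\perp\boldsymbol S$ respectively. Here and below, $Y$ may use auxiliary randomness.

Call $Y$ *marginally fair* if $Y\perp S_j$ for every $j$. The *marginal repair cost* is
$$
\mathsf R=\inf\{\mathbb E(Z-Y)^2:\ Y\text{ marginally fair}\}.
$$
It has the same zero set as $\mathsf U_{\rm marg}$, and
$$
\mathsf U_{\rm marg}/d\le\max_j\mathsf U_j\le\mathsf R\le\mathsf U_{\rm joint}\le\operatorname{Var}Z.\tag{1}
$$
The square roots of $\mathsf U_j$, $\mathsf U_{\rm joint}$ and $\mathsf R$ are distances to sets, so they are $1$-Lipschitz in $Z\in L^2$. All three costs are quadratic in the scale of $Z$. The guarantee that an audit value provides is therefore described by the modulus
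$$
\omega_p(\varepsilon)=\sup\{\mathsf R:\ \mathsf U_{\rm marg}\le\varepsilon,\ \mathsf U_{\rm joint}\le1\},\qquad0<\varepsilon\le1 .
$$
The scores in our lower bounds for $\omega_p$ have variance at most one, so normalizing the variance instead gives the same rates.

**Two fair coins.** Let $S_1,S_2$ be independent Bernoulli$(1/2)$ variables. Adding and subtracting the two parity equations shows that marginal parity means $\nu_{00}=\nu_{11}$ and $\nu_{01}=\nu_{10}$. Hence
$$
\mathsf R=\tfrac18\{W_2^2(\nu_{00},\nu_{11})+W_2^2(\nu_{01},\nu_{10})\}.
$$
Take $\nu_{01}=\nu_{10}=\mathrm{Unif}(0,1)$, $\nu_{00}=\mathrm{Bernoulli}(\frac12-t)$ and $\nu_{11}=\mathrm{Bernoulli}(\frac12+t)$. Then $\mathsf R=t/4$. For either attribute, the two conditional quantile functions differ by at most $2t$, so $\mathsf U_{\rm marg}\le2t^2$. The audit understates the repair cost by an unbounded factor.

The reason is that each audit mixes a two-point cell with a uniform cell. The uniform cell passes the misplaced mass along in short steps, at quadratic cost; this is the familiar comparison of $W_2$ with a negative Sobolev norm [16]. A simultaneous repair cannot use the uniform cells in this way. The next section shows that the obstruction is caused by the equality of the group sizes.

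## 3 Resonance and the sharp modulus

Let $\mathcal L$ be the space of *additive* functions $g(s)=\sum_jf_j(s_j)$ on $\mathcal S$. Let $\Pi$ be the polytope of laws on $\mathcal S$ with the same one-coordinate marginals as $p$:
$$
\Pi=\{\kappa\ge0:\ \mathbb E_\kappa g=\mathbb E_pg\ \text{ for all }g\in\mathcal L\},\qquad\mathbb E_\kappa g=\sum_s\kappa_sg(s).
$$
A score $Y$ is marginally fair exactly when $\operatorname{Law}(\boldsymbol S\mid Y)\in\Pi$ almost surely. Define
$$
\gamma=\gamma(p)=\min\{\mathbb E_\kappa g^2:\ \kappa\in\Pi,\ g\in\mathcal L,\ \|g\|_\infty=1\}.\tag{2}
$$
We call $p$ *resonant* if $\gamma=0$. This means that the marginals can be reproduced on a set of cells where a nonzero additive function vanishes. No independence is assumed in this section, and $\mathcal S$ need not be a product set.

**Theorem 1 (Sharp modulus).** *There is a constant $C_{\mathcal S}$, depending only on the support, such that every score satisfies*
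$$
\mathsf R\le C_{\mathcal S}\min\left\{\frac{\mathsf U_{\rm marg}}{\gamma},\ \sqrt{\frac{\mathsf U_{\rm marg}\,\mathsf U_{\rm joint}}{p_{\min}}}\right\}.\tag{3}
$$
*Conversely, for every $0<\varepsilon\le1$ there is a score in $[0,1]$ with $\mathsf U_{\rm marg}\le\varepsilon$ and*
$$
\mathsf R\ge\frac{p_{\min}^4}{1024\,d}\min\left\{\frac\varepsilon\gamma,\ \sqrt\varepsilon\right\}.\tag{4}
$$
*When $\gamma=0$, the first term of each minimum is omitted. Consequently, up to factors depending only on $\mathcal S$ and $p_{\min}$,*
$$
\omega_p(\varepsilon)\asymp\frac{\varepsilon}{\gamma+\sqrt\varepsilon}.
$$

The repair cost is thus always controlled by the geometric mean of the two audits. The linear rate takes over only when $\mathsf U_{\rm marg}/\mathsf U_{\rm joint}$ falls below order $\gamma^2$. Above that level, a nearly resonant population behaves like a resonant one.

**Corollary 1 (Dichotomy).** *If $p$ is not resonant, then $\mathsf U_{\rm marg}$ and $\mathsf R$ are equivalent up to constants, uniformly over all scores. If $p$ is resonant, an inequality $\mathsf R\le C\,\mathsf U_{\rm marg}^\theta\mathsf U_{\rm joint}^{1-\theta}$ holds with $\theta=1/2$ and with no larger $\theta$. The resonant laws with a given support lie in a finite union of proper hyperplane sections of the simplex.*

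### 3.1 Two sensitive coordinates

Let $\mathcal S=[k_1]\times[k_2]$, and define
$$
\operatorname{gap}(p)=\min_{I,I'}\big|\mathbb P(S_1\in I)-\mathbb P(S_2\in I')\big|.
$$
The minimum is over $I\subseteq[k_1]$ and $I'\subseteq[k_2]$ that are neither both empty nor both full. A zero gap is the classical degeneracy condition for transportation polytopes [15].

**Proposition 1 (Group sizes).** *In this setting,*
$$
\frac{\operatorname{gap}(p)}{(k_1+k_2-1)^2}\le\gamma(p)\le\operatorname{gap}(p).
$$

For two binary attributes with proportions $a$ and $b$, the marginal audit is therefore equivalent to the repair cost if and only if $a\notin\{b,1-b\}$. Resonance is nongeneric, but coding choices produce it easily. An attribute binned at its quartiles resonates with any evenly split binary attribute. When $\mathcal S$ is a product set, one resonant pair makes the whole profile resonant.

**Remark 1 (Atoms and vector scores).** Atoms play no role in (4). Adding small independent Gaussian noise increases neither audit and changes $\mathsf R$ arbitrarily little. Also, (3) holds with the same constant for scores in $\mathbb R^n$, for every $n$; see Appendix B.1.

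## 4 Many sensitive coordinates

The constants in Theorem 1 depend on the cells, whose number is typically exponential in $d$. We now look for a guarantee that survives as attributes are added.

Every $g\in\mathcal L$ can be written as
$$
g(s)=\mathbb E_pg+\sum_jg_j(s_j),\qquad\mathbb Eg_j(S_j)=0,\tag{5}
$$
with each $g_j$ depending linearly on $g$. For $\Lambda\ge1$, call $p$ *$\Lambda$-regular* if some such decomposition satisfies
$$
\Big(\sum_j\|g_j\|_\infty^2\Big)^{1/2}\le\Lambda\,\mathbb E_p|g|\qquad\text{whenever }\mathbb E_pg=0 .
$$

**Theorem 2 (Dimension-free bound).** *If $p$ is $\Lambda$-regular, every score satisfies*
$$
\mathsf R\le400\,\Lambda^{2/3}\,\mathsf U_{\rm marg}^{1/3}\,\mathsf U_{\rm joint}^{2/3}.
$$

The theorem applies to independent attributes. It also applies to the $m$-way parity of [1], which requires $Z\perp S_A$ whenever $|A|\le m$. Write $\mathsf U_A$ for the disparity with respect to $S_A$, and $\mathsf R_m$ for the squared distance to $m$-way parity.

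**Corollary 2 (Independent coordinates).**

*(a) If the attributes are independent and each level of each attribute has probability at least $\beta$, then, for every $d$,*
$$
\mathsf R\le400\,(2/\beta)^{2/3}\,\mathsf U_{\rm marg}^{1/3}\,\mathsf U_{\rm joint}^{2/3}.
$$

*(b) If the attributes are independent fair coins, then, for all $1\le m\le d$,*
$$
\mathsf R_m\le400\,e^{2m/3}\Big(\sum_{1\le|A|\le m}\mathsf U_A\Big)^{1/3}\mathsf U_{\rm joint}^{2/3}.
$$

Part (b) is a transport counterpart of the theorem of [10]. The exponent in (a) is weaker than both exponents of Section 3, and this loss is unavoidable.

**Theorem 3 (The exponent $1/3$ is optimal).** *Let $0<\varepsilon\le1$, and let the attributes be $d\ge4+\frac23\log_2(1/\varepsilon)$ independent fair coins. There is a score with*
$$
\operatorname{Var}Z\le1,\qquad\mathsf U_{\rm marg}\le\varepsilon,\qquad\mathsf R\ge\varepsilon^{1/3}/576 .
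$$
*Hence $\omega_p(\varepsilon)\asymp\varepsilon^{1/3}$ in this range, with absolute constants. Moreover, for even $d$, any inequality $\mathsf R\le C\sqrt{\mathsf U_{\rm marg}\mathsf U_{\rm joint}}$ for $d$ fair coins requires $C\ge2^{d/4}/288$.*

For any fixed number $d\ge2$ of fair coins, the modulus has order $\varepsilon^{1/2}$ as $\varepsilon\to0$. Logarithmically many coins already raise it to $\varepsilon^{1/3}$, and further coins do not change its order.

**Remark 2 (Some regularity is needed).** Take $p_{01}=p_{10}=w$ and $p_{00}=p_{11}=\frac12-w$. Let $\nu_{01}=\delta_0$, $\nu_{10}=\delta_1$ and $\nu_{00}=\nu_{11}=\mathrm{Unif}(0,1)$. Marginal parity forces the two rare cells to have the same law, so $\mathsf R\ge w/2$. Comparison with the uniform law gives $\mathsf U_{\rm joint}\le2w/3$ and $\mathsf U_{\rm marg}\le8w^2$. As $w\to0$, the ratio $\mathsf U_{\rm marg}/\mathsf U_{\rm joint}$ tends to zero while $\mathsf R\ge\frac34\mathsf U_{\rm joint}$. No bound with a positive exponent can hold uniformly over all profile laws.

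**Remark 3 (Shapley allocations).** The allocations $\phi_j$ of [1] are nonnegative quadratic forms in the full-cell quantile process, and they sum to its variance. The triangle inequality for the seminorms $\sqrt{\phi_j}$ therefore gives
$$
\sum_j\Big(\sqrt{\phi_j(Z)}-\sqrt{\phi_j(Y)}\Big)^2\le\mathbb E(Z-Y)^2 .
$$
Under Corollary 2(a), a score with $\mathsf U_{\rm marg}\ll\mathsf U_{\rm joint}$ is thus close to one that passes every marginal audit exactly and has almost the same joint disparity and allocation. The required ratio does not depend on $d$.

## 5 Discussion

A small marginal audit does certify closeness to marginal parity, but the strength of the certificate depends on the population. It is linear away from resonance, has exponent $1/2$ at resonance, and has exponent $1/3$ when the number of attributes is unrestricted. In the last two cases, the joint disparity sets the scale on which the marginal audit should be read. Both audits are therefore informative even when marginal parity is the only goal.

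These are worst-case population statements, and the constants are not optimized. We have not determined the best dependence on $p_{\min}$ in Theorem 1, or the exact exponent in Corollary 2(b) for $m\ge2$. The proof of Theorem 2 is specific to scalar scores.

## References

[1] A. Fernandes Machado, C. Jamotton and A. Charpentier. Multi-sensitive distributional fairness: joint Wasserstein audits and Shapley allocation. arXiv:2610.19252, 2026.

[2] F. Hu, P. Ratz and A. Charpentier. A sequentially fair mechanism for multiple sensitive attributes. *AAAI*, 2024.

[3] M. Kearns, S. Neel, A. Roth and Z. S. Wu. Preventing fairness gerrymandering: auditing and learning for subgroup fairness. *ICML*, 2018.

[4] F. Yang, M. Cisse and S. Koyejo. Fairness with overlapping groups. arXiv:2006.13485, 2020.

[5] M. Molina and P. Loiseau. Bounding and approximating intersectional fairness through marginal fairness. arXiv:2206.05828, 2022.

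[6] T. Le Gouic, J.-M. Loubes and P. Rigollet. Projection to fairness in statistical learning. arXiv:2005.11720, 2020.

[7] E. Chzhen, C. Denis, M. Hebiri, L. Oneto and M. Pontil. Fair regression with Wasserstein barycenters. *NeurIPS*, 2020.

[8] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49, 1952.

[9] N. Alon, O. Goldreich and Y. Mansour. Almost $k$-wise independence versus $k$-wise independence. *Inform. Process. Lett.* 88, 2003.

[10] R. O'Donnell and Y. Zhao. On closeness to $k$-wise uniformity. arXiv:1806.03569, 2018.

[11] J. Błasiok, P. Gopalan, L. Hu and P. Nakkiran. A unifying theory of distance from calibration. *STOC*, 2023.

[12] N. Derhake, S. Devic, D. Hansen, K. Liu and V. Sharan. Auditability and the landscape of distance to multicalibration. arXiv:2509.16930, 2025.

[13] B. Rassouli, F. E. Rosas and D. Gündüz. Data disclosure under perfect sample privacy. arXiv:1904.01711, 2019.

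[14] J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.* 55, 1986.

[15] V. Klee and C. Witzgall. Facets and vertices of transportation polytopes. In *Mathematics of the Decision Sciences, Part 1*, AMS, 1968.

[16] R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM Control Optim. Calc. Var.* 24, 2018.

[17] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

## Appendix A. Dual potentials

Write $U=\mathsf U_{\rm marg}$ and $J=\mathsf U_{\rm joint}$. By $L^2$ continuity, it suffices to prove the upper bounds when $Z$ takes finitely many values. We assume this in Appendices A, B.1 and C.1.

Choose $Y_j\perp S_j$ and $Y^*\perp\boldsymbol S$ attaining $\mathsf U_j$ and $J$. Put them on one probability space by drawing them conditionally independently given $(\boldsymbol S,Z)$. Their laws are barycenters of finitely supported laws, so they also take finitely many values. Set $\Delta_j=|Z-Y_j|$, so that $\sum_j\mathbb E\Delta_j^2=U$.

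### A.1 Potentials with a gradient margin

We regard $\psi(x)=(\psi_s(x))_{s\in\mathcal S}$ as a function on $\mathcal S$ for each $x$. Primes denote derivatives in $x$, and squares are taken cell by cell.

**Lemma 1.** *There are functions $\psi_s:\mathbb R\to\mathbb R$ such that each $\psi_s(x)+2x^2$ is a maximum of finitely many affine functions, and:*

*(i) $\mathsf R\le\mathbb E\psi_{\boldsymbol S}(Z)$.*

*(ii) Outside a finite set of $x$, every $\kappa\in\Pi$ satisfies $\mathbb E_\kappa\big[\psi(x)+\psi'(x)^2/16\big]\le0$.*

*(iii) The function $\tau(x)=-\mathbb E_p\psi(x)$ is nonnegative, $\sqrt\tau$ is $2$-Lipschitz, and $\mathbb E\tau(Z)\le16J$.*

*Proof.* Let $\mathcal Z_s$ be the support of $\nu_s$. A *block* is a pair $(\kappa,z)$, where $\kappa$ is a vertex of $\Pi$ and $z\in\prod_s\mathcal Z_s$. Consider the finite linear program of minimizing $\sum w_{\kappa,z}\operatorname{Var}_\kappa(z)$ over $w\ge0$, subject to
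$$
\sum_{\kappa,z}w_{\kappa,z}\,\kappa_s\,\mathbf 1\{z_s=y\}=\mathbb P(\boldsymbol S=s,Z=y)\qquad(s\in\mathcal S,\ y\in\mathcal Z_s).
$$
It is feasible: write $p=\sum_\kappa\theta_\kappa\kappa$ as a convex combination of vertices, and take $w_{\kappa,z}=\theta_\kappa\prod_s\nu_s(\{z_s\})$.

Any feasible $w$ sums to one. Draw a block from $w$, draw $\boldsymbol S$ from $\kappa$, and put $Z=z_{\boldsymbol S}$ and $Y=\mathbb E_\kappa z$. The pair $(\boldsymbol S,Z)$ has the prescribed law. Each $S_j$ is independent of the block, and hence of $Y$. Since $\mathbb E(Z-Y)^2$ equals the objective, the value of the program is at least $\mathsf R$.

Linear programming duality gives numbers $u_s(y)$ with $\mathsf R\le\mathbb Eu_{\boldsymbol S}(Z)$ and $\sum_s\kappa_su_s(z_s)\le\operatorname{Var}_\kappa(z)$ for every block. Therefore
$$
\sum_s\kappa_s\{u_s(z_s)-(z_s-x)^2\}\le0\qquad\text{for all }x\in\mathbb R\text{ and all }z.\tag{6}
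$$
By linearity, (6) holds for every $\kappa\in\Pi$.

Define
$$
\psi_s(x)=\max_{y\in\mathcal Z_s}\{u_s(y)-2(y-x)^2\}.
$$
Then $\psi_s\ge u_s$ on $\mathcal Z_s$, which gives (i). Suppose that all the $\psi_s$ are differentiable at $x$, and let $z_s$ be the maximizers. Then $\psi_s'(x)=4(z_s-x)$, so
$$
\psi_s(x)+\psi_s'(x)^2/16=u_s(z_s)-(z_s-x)^2 .
$$
Now (6) gives (ii).

Taking $\kappa=p$ in (ii) yields $\mathbb E_p\psi'^2\le16\tau$. Hence $\tau\ge0$ and $|\tau'|\le4\sqrt\tau$, so $\sqrt\tau$ is $2$-Lipschitz. By the definition of $\psi$ and the independence of $Y^*$ and $\boldsymbol S$,
$$
0\le\mathsf R\le\mathbb Eu_{\boldsymbol S}(Z)\le\mathbb E\psi_{\boldsymbol S}(Y^*)+2J=-\mathbb E\tau(Y^*)+2J .
$$
It follows that $(\mathbb E\tau(Z))^{1/2}\le\sqrt{2J}+2\sqrt J\le4\sqrt J$. ∎

### A.2 Testing additive functions against the audits

Let $x\mapsto g(x,\cdot)$ be a curve in $\mathcal L$, decomposed as in (5). Since $Y_j\perp S_j$, we have $\mathbb Eg_j(Y_j,S_j)=0$. With $\bar g(x)=\mathbb E_pg(x,\cdot)$, this gives
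$$
\mathbb Eg(Z,\boldsymbol S)=\mathbb E\bar g(Z)+\sum_j\mathbb E\big[g_j(Z,S_j)-g_j(Y_j,S_j)\big].\tag{7}
$$

For Theorem 1, fix linear maps $g\mapsto f_j$ with $g(s)=\sum_jf_j(s_j)$, depending only on $\mathcal S$, and put $g_j=f_j-\mathbb Ef_j(S_j)$. There is then $K_1\ge1$, depending only on $\mathcal S$, such that $\|g_j\|_\infty\le K_1\|g\|_\infty$.

**Lemma 2.** *Suppose that the curve $g$ is locally Lipschitz and $\|g'(x)\|_\infty\le D(x)$ almost everywhere, where $D$ is $L$-Lipschitz. Then*
$$
\mathbb Eg(Z,\boldsymbol S)\le\mathbb E\bar g(Z)+K_1\sqrt{dU}\,\|D(Z)\|_2+K_1LU/2 .
$$

*Proof.* Integrate the derivative between $Z$ and $Y_j$. The $j$th difference in (7) is at most $K_1\Delta_j\{D(Z)+L\Delta_j/2\}$. Apply Cauchy–Schwarz and $\sum_j\sqrt{\mathsf U_j}\le\sqrt{dU}$. ∎

## Appendix B. Proofs for Section 3

### B.1 The upper bound in Theorem 1

Call $B\subseteq\mathcal S$ a *basis* if restriction from $\mathcal L$ to $\mathbb R^B$ is bijective. For $v\in\mathbb R^{\mathcal S}$, let $T_Bv$ be the element of $\mathcal L$ that equals $v$ on $B$. Let $K_2$ be the largest $\ell^\infty\to\ell^\infty$ norm of the maps $T_B$. It depends only on $\mathcal S$.

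In Steps 1–3, assume $\gamma>0$.

**Step 1: the cheapest additive majorant.** The support $B$ of any vertex $\kappa$ of $\Pi$ is a basis. Restriction to $B$ is injective because $\gamma>0$. If it were not surjective, some nonzero vector $\zeta$ supported on $B$ would be orthogonal to $\mathcal L$. Then $\kappa\pm t\zeta\in\Pi$ for small $t$, which is impossible at a vertex.

For $v\in\mathbb R^{\mathcal S}$, linear programming duality gives
$$
\min\{\mathbb E_pg:\ g\in\mathcal L,\ g\ge v\}=\max_{\kappa\in\Pi}\mathbb E_\kappa v.\tag{8}
$$
This identity does not require $\gamma>0$. By complementary slackness, every minimizer equals $v$ on the support of a maximizing vertex. The minimizer $G(v)$ is therefore unique.

If a vertex $\kappa$ has support $B$ and $T_Bv\ge v$, then $G(v)=T_Bv$, because $\mathbb E_pT_Bv=\mathbb E_\kappa v$. The finitely many closed convex cones $\{v:T_Bv\ge v\}$, indexed by the vertices, cover $\mathbb R^{\mathcal S}$. Hence $G$ is continuous and piecewise linear. Each cone is invariant under adding constants.

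**Step 2: the linear bound.** Take $\psi$ from Lemma 1, and put $g(x)=G(\psi(x))$ and $\sigma=-\bar g$. The curve $\psi(x)+2x^2$ is piecewise affine. The line therefore splits into finitely many intervals, on each of which $\psi$ is smooth and $g=T_B\psi$ for a single vertex $\kappa$ with support $B$.

Inside such an interval, $\sigma=-\mathbb E_\kappa\psi$ and $g'=T_B\psi'$. Lemma 1(ii) and (2) give
$$
16\sigma\ge\mathbb E_\kappa\psi'^2=\mathbb E_\kappa g'^2\ge\gamma\|g'\|_\infty^2,\qquad|\sigma'|=|\mathbb E_\kappa\psi'|\le4\sqrt\sigma .
$$
Thus $\sigma\ge0$ and $\sqrt\sigma$ is $2$-Lipschitz. Apply Lemma 2 with $D=4\sqrt{\sigma/\gamma}$ and $L=8/\sqrt\gamma$. Since $\psi\le g$, Lemma 1(i) yields
$$
\mathsf R\le-\mathbb E\sigma(Z)+4K_1\sqrt{dU/\gamma}\,\sqrt{\mathbb E\sigma(Z)}+4K_1U/\sqrt\gamma .
$$
The first two terms add up to at most $4K_1^2dU/\gamma$. As $\gamma\le1$,
$$
\mathsf R\le8K_1^2\,d\,U/\gamma .
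$$

**Step 3: the geometric-mean bound.** For the same curve, $\mathbb E_p\psi'^2\le16\tau$ gives
$$
\|g'\|_\infty\le K_2\|\psi'\|_\infty\le4K_2\sqrt{\tau/p_{\min}} .
$$
Apply Lemma 2 with this $D$ and $L=8K_2/\sqrt{p_{\min}}$. Using $\bar g\le0$ and Lemma 1(iii),
$$
\mathsf R\le\frac{K_1K_2}{\sqrt{p_{\min}}}\big(16\sqrt{dUJ}+4U\big)\le20K_1K_2\sqrt{\frac{dUJ}{p_{\min}}}.\tag{9}
$$
The last inequality uses $U\le dJ$, from (1).

**Step 4: resonant laws.** For each subset $E\subseteq\mathcal S$ on which some nonzero additive function vanishes, fix one such function $g_E$. If $p$ is resonant, some $\kappa\in\Pi$ has such a set $E$ as its support, and then $\mathbb E_pg_E=\mathbb E_\kappa g_E=0$. The resonant laws therefore lie in finitely many proper hyperplane sections of the simplex.

Given a resonant $p$, choose non-resonant laws $p^n\to p$ with support $\mathcal S$, and keep the cell laws $\nu_s$ fixed. The conditional laws given each $S_j$ converge in $W_2$, so both audits converge.

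Let $(\tilde\nu^n_s)_s$ be the cell laws of repairs that are optimal for $p^n$ up to $1/n$. Their second moments are bounded, so a subsequence converges weakly. The parity equations
$$
\sum_{s:s_j=a}p^n_s\tilde\nu^n_s=\Big(\sum_{s:s_j=a}p^n_s\Big)\sum_sp^n_s\tilde\nu^n_s
$$
pass to the limit, and $W_2$ is weakly lower semicontinuous. Hence $\mathsf R(p)\le\liminf_n\mathsf R(p^n)$. The constant in (9) does not involve $\gamma$, so (9) holds for $p$. This proves (3). ∎

**Vector scores.** For $Z\in\mathbb R^n$, define $\psi$ using the squared Euclidean norm. Along any unit-speed line, $\psi_s$ has the form stated in Lemma 1 and $|\psi_s'|\le4|z_s-x|$. Hence (ii) holds along that line. The proof above differentiates only along segments, so it applies with the same constants.

### B.2 The lower bound in Theorem 1

Some attribute takes at least two values. The indicator of its rarest level shows that $\gamma\le1/2$. Let $(\kappa,g)$ attain the minimum in (2). Then $|\mathbb E_pg|=|\mathbb E_\kappa g|\le1/\sqrt2$, so $\|g-\mathbb E_pg\|_\infty\ge1/4$. The additive function $f=(g-\mathbb E_pg)/\|g-\mathbb E_pg\|_\infty$ therefore satisfies
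$$
\mathbb E_pf=\mathbb E_\kappa f=0,\qquad\|f\|_\infty=1,\qquad\mathbb E_\kappa f^2\le16\gamma,\qquad\mathbb E_pf^2\ge p_{\min}.
$$

Put $\alpha=p_{\min}/2$ and $t=2p_{\min}\sqrt{\varepsilon/d}\le1$. Define a joint law by
$$
\mathbb P(\boldsymbol S=s,Z\in\cdot)=\alpha\kappa_s\,\mathrm{Unif}(0,1)+\frac{p_s-\alpha\kappa_s}{2}(\delta_0+\delta_1)+\frac{t\,p_sf(s)}4(\delta_1-\delta_0).
$$
This measure is nonnegative because $p_s-\alpha\kappa_s\ge p_s/2$. Its profile law is $p$.

**The audit.** Since $\kappa\in\Pi$, the law of $Z$ given $S_j=a$ is
$$
\alpha\,\mathrm{Unif}(0,1)+c\,\delta_0+(1-\alpha-c)\,\delta_1,\qquad|c-(1-\alpha)/2|\le t/4 .
$$
Its quantile function is $u\mapsto(u-c)/\alpha$, truncated to $[0,1]$. This is uniformly within $t/(4\alpha)$ of the same function with $c=(1-\alpha)/2$. Hence $U\le dt^2/(4p_{\min}^2)=\varepsilon$.

**The repair cost.** Let $\ell(y)$ be $2y-\frac12$, truncated to $[0,1]$. Let $Y$ be marginally fair, and put $r=\mathbb E(Z-Y)^2$. Since $f$ is additive and centered,
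$$
\mathbb E[f(\boldsymbol S)\ell(Y)]=0,\qquad\text{whereas}\qquad\mathbb E[f(\boldsymbol S)\ell(Z)]=\tfrac t4\,\mathbb E_pf^2\ge\tfrac14tp_{\min}.
$$
On the event $Z\in\{0,1\}$,
$$
|\ell(Z)-\ell(Y)|\le2\big(|Z-Y|-\tfrac14\big)_+\le2(Z-Y)^2 .
$$
On the event $0<Z<1$, use $|\ell(Z)-\ell(Y)|\le2|Z-Y|$ and $\mathbb E[f(\boldsymbol S)^2;\,0<Z<1]=\alpha\,\mathbb E_\kappa f^2\le16\gamma$. Cauchy–Schwarz gives
$$
\tfrac14tp_{\min}\le2r+8\sqrt{\gamma r}.
$$
One of the two terms on the right is at least $tp_{\min}/8$. Therefore
$$
r\ge\min\left\{\frac{p_{\min}^2\sqrt\varepsilon}{8\sqrt d},\ \frac{p_{\min}^4\,\varepsilon}{1024\,d\,\gamma}\right\},
$$
which implies (4). ∎

Corollary 1 follows from (1), (3), (4) and Step 4 of Appendix B.1.

### B.3 Proof of Proposition 1

Let $(I,I')$ attain the gap, and put $g(s)=\mathbf 1\{s_1\in I\}-\mathbf 1\{s_2\in I'\}$. Then $\|g\|_\infty=1$. Choose $\kappa\in\Pi$ under which the two events are nested. It satisfies $\mathbb E_\kappa g^2=\operatorname{gap}(p)$, which proves the upper bound.

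For the lower bound, it suffices to consider vertices $\kappa$. View the cells as edges of the complete bipartite graph on the levels. The support of a vertex contains no cycle, so it lies in a spanning tree, which has $k_1+k_2-1$ edges.

Delete a tree edge $e$, and let $I$ and $I'$ be the levels in the component containing its $S_1$ endpoint. Then $I$ is nonempty and $I'$ is not full. The marginal constraints give
$$
\kappa_e=\mathbb P(S_1\in I)-\mathbb P(S_2\in I')\ge\operatorname{gap}(p).
$$
The value of an additive function at any cell is the alternating sum of its values along the tree path joining the two levels of that cell. If $\|g\|_\infty=1$, some tree edge therefore has $|g(e)|\ge1/(k_1+k_2-1)$. This edge alone gives the lower bound. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Theorem 2

We may assume $U>0$, so that $J>0$. Take $\psi$ and $\tau$ from Lemma 1, and put $D=\sqrt\tau+\sqrt J$. Then $D$ is $2$-Lipschitz and $\|D(Z)\|_2\le5\sqrt J$. Fix $0<\delta\le1/20$.

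**Step 1: an adapted grid.** The map $x\mapsto x+\delta D(x)$ is an increasing bijection of $\mathbb R$ that moves every point by at least $\delta\sqrt J$. Let $(x_k)_{k\in\mathbb Z}$ be the orbit of $0$, and put $D_k=D(x_k)$. The intervals $I_k=[x_k,x_{k+1})$ partition the line and have lengths $\delta D_k$. On the closure of $I_k$ we have $|D-D_k|\le D_k/10$. Consequently,
$$
\tfrac45D(x)\le D_i\le\tfrac54D(x)\qquad\text{for }x\in I_k,\ |i-k|\le1.\tag{10}
$$

**Step 2: an interpolated majorant.** By Lemma 1(ii) and continuity, $\max_{\kappa\in\Pi}\mathbb E_\kappa\psi(x)\le0$ for every $x$. By (8), after adding a nonnegative constant, we can choose $g(x_k)\in\mathcal L$ with
$$
g(x_k)\ge\psi(x_k),\qquad\mathbb E_pg(x_k)=0 .
$$
Extend $g$ by linear interpolation. Convexity of $\psi_s(x)+2x^2$ gives, for $x\in I_k$,
$$
\psi_s(x)\le g(x,s)+2(x-x_k)(x_{k+1}-x)\le g(x,s)+\delta^2D(x)^2 .
$$
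Lemma 1(i) and (7) now yield
$$
\mathsf R\le25\delta^2J+\sum_j\mathbb E\big[g_j(Z,S_j)-g_j(Y_j,S_j)\big].\tag{11}
$$

**Step 3: slopes.** The function $g(x_k)-\psi(x_k)$ is nonnegative and has $p$-mean $\tau(x_k)$. Also, $\mathbb E_p|\psi'|\le4\sqrt\tau\le4D$. Hence
$$
\mathbb E_p|g(x_{k+1})-g(x_k)|\le\tau(x_k)+\tau(x_{k+1})+4\int_{I_k}D\le(1+1.21+4.4\,\delta)D_k^2\le3D_k^2 .
$$
Let $b_{jk}$ be the sup norm of the slope of $g_j$ on $I_k$. By $\Lambda$-regularity,
$$
\Big(\sum_jb_{jk}^2\Big)^{1/2}\le3\Lambda D_k/\delta.\tag{12}
$$

**Step 4: near and far corrections.** Fix an outcome with $Z\in I_k$. Call $j$ *near* if $Y_j\in[x_{k-1},x_{k+2}]$, and *far* otherwise.

For near $j$, the difference in (11) is at most $\Delta_j\max_{|i-k|\le1}b_{ji}$. By Cauchy–Schwarz, (10) and (12), the sum over near $j$ is at most
$$
\sqrt3\cdot\tfrac{15}4\,\Lambda\delta^{-1}D(Z)\Big(\sum_j\Delta_j^2\Big)^{1/2}\le7\Lambda\delta^{-1}D(Z)\Big(\sum_j\Delta_j^2\Big)^{1/2}.
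$$
Its expectation is at most $35\Lambda\delta^{-1}\sqrt{UJ}$.

For far $j$, (10) gives $\Delta_j\ge\frac45\delta D(Z)$. Between $Z$ and $Y_j$, the slope of $g_j$ is then at most
$$
\tfrac{15}4\Lambda\delta^{-1}\{D(Z)+2\Delta_j\}\le6\Lambda\delta^{-2}\Delta_j .
$$
The sum over far $j$ therefore has expectation at most $6\Lambda\delta^{-2}U$. We conclude that
$$
\mathsf R\le25\delta^2J+35\Lambda\delta^{-1}\sqrt{UJ}+6\Lambda\delta^{-2}U\qquad(0<\delta\le1/20).
$$

**Step 5: choice of scale.** Let $\delta_*=(\Lambda^2U/J)^{1/6}$. If $\delta_*\le1/20$, the last display and $\Lambda\ge1$ give $\mathsf R\le(60+6\delta_*^2)\,\delta_*^2J$. Otherwise, $\mathsf R\le J\le400\,\delta_*^2J$. In both cases,
$$
\mathsf R\le400\,\delta_*^2J=400\,\Lambda^{2/3}U^{1/3}J^{2/3}.\qquad∎
$$

### C.2 Proof of Corollary 2

(a) Let $g=\sum_jg_j(S_j)$ have centered independent summands. Then $\|g_j\|_\infty^2\le\beta^{-1}\mathbb Eg_j^2$, and
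$$
\mathbb Eg^4\le3(\mathbb Eg^2)^2+\sum_j\mathbb Eg_j^4\le(3+\beta^{-1})(\mathbb Eg^2)^2 .
$$
Hölder's inequality $\mathbb Eg^2\le(\mathbb E|g|)^{2/3}(\mathbb Eg^4)^{1/3}$ gives $\mathbb Eg^2\le(3+\beta^{-1})(\mathbb E|g|)^2$. Thus $\sum_j\|g_j\|_\infty^2\le4\beta^{-2}(\mathbb E|g|)^2$, and Theorem 2 applies with $\Lambda=2/\beta$.

(b) Code the coins as signs, and apply Theorem 2 to the list of attributes $S_A$ with $1\le|A|\le m$. The full cells and $\mathsf U_{\rm joint}$ are unchanged, and $\mathcal L$ becomes the space of polynomials of degree at most $m$. In (5), take $g_A=\hat g(A)\prod_{j\in A}s_j$, where $\hat g(A)$ is the Fourier coefficient. For centered $g$, Parseval's identity gives $\sum_A\|g_A\|_\infty^2=\mathbb Eg^2$. Every polynomial of degree at most $m$ in independent uniform signs satisfies $(\mathbb Eg^2)^{1/2}\le e^m\,\mathbb E|g|$ [17, Theorem 9.22]. Hence we may take $\Lambda=e^m$. ∎

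### C.3 Proof of Theorem 3

The construction uses the non-uniqueness of signed binary expansions to produce an ill-conditioned set of cells. A Fibonacci recurrence plays a comparable role in [12].

**Two nearly balanced profile laws.** Let $n\ge0$, $d=2n+2$ and $\eta=2^{-n}$. Write a profile as $(a_i,b_i)_{i=0}^n\in\{-1,1\}^d$. Define the additive function
$$
f=\sum_{i=0}^n2^{-i}\,\frac{a_i+b_i}2,\qquad|f|\le2,\qquad\mathbb E_pf=0 .
$$
Draw $N\in\{0,\dots,n\}$ with $\mathbb P(N\le k)=2^{k-n}$, and set
$$
(a_i,b_i)=\begin{cases}\pm(1,-1)\text{ with a fair sign},&i<N,\\(1,1),&i=N,\\(-1,-1),&i>N.\end{cases}
$$
Let $\kappa^+$ be the law of this profile. On its support,
$$
f=2^{-N}-\sum_{N<i\le n}2^{-i}=\eta .
$$
The coordinates $a_i$ and $b_i$ have mean $\mathbb P(N=i)-\mathbb P(N<i)$. This equals $\eta$ for $i=0$ and $0$ for $i\ge1$. Let $\kappa^-$ be the image of $\kappa^+$ under $s\mapsto-s$. Since $f=-\eta$ on its support, the two supports are disjoint.

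**The score.** Put $w=2^{-d}$ and $h=\sqrt\eta$, and define
$$
\mathbb P(\boldsymbol S=s,Z\in\cdot)=w\kappa^+_s\,\mathrm{Unif}(-h,0)+w\kappa^-_s\,\mathrm{Unif}(0,h)+w(1-\kappa^+_s-\kappa^-_s)\,\delta_1 .
$$
The profile is uniform on the cube, and $\operatorname{Var}Z\le\mathbb E(Z-1)^2\le8w$.

**The audit.** Every coordinate with $i\ge1$ has conditional mean zero given $Z$, so it is independent of $Z$. Given $a_0=\pm1$, the score has density $w(1\pm\eta)/h$ on $(-h,0)$, density $w(1\mp\eta)/h$ on $(0,h)$, and mass $1-2w$ at $1$.

Its distribution function differs from the unconditional one by at most $w\eta$, and the unconditional density on $(-h,h)$ is $w/h$. The monotone coupling therefore moves mass $2w$ by at most $\eta h$ and fixes the rest. The same holds for $b_0$. Thus
$$
U\le2\cdot2w\eta^2h^2=4w\eta^3 .
$$

**The repair cost.** Let $Y$ be marginally fair, and put $r=\mathbb E(Z-Y)^2$. Then
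$$
\mathbb E[f(\boldsymbol S)\mathbf 1\{Y\le0\}]=0,\qquad\mathbb E[f(\boldsymbol S)\mathbf 1\{Z\le0\}]=w\eta .
$$
Let $\mathcal C$ be the event that exactly one of $Z$ and $Y$ is nonpositive. On $\mathcal C$ we have $|Z-Y|\ge|Z|$. Also, $|f(\boldsymbol S)|=\eta$ when $Z<1$, and $\mathbb P(|Z|\le h/4)=w/2$. Markov's inequality gives
$$
w\eta\le\eta\,\mathbb P(\mathcal C,Z<1)+2\,\mathbb P(\mathcal C,Z=1)\le\eta\Big(\frac w2+\frac{16r}{h^2}\Big)+2r=\frac{w\eta}2+18r .
$$
Hence $\mathsf R\ge w\eta/36$.

**Normalization.** Dividing the score by $\sqrt{8w}$ gives
$$
\operatorname{Var}Z\le1,\qquad U\le\eta^3/2,\qquad\mathsf R\ge\eta/288 .
$$
In particular, $\mathsf R/\sqrt{UJ}\ge\sqrt{2/\eta}\,/288=2^{d/4}/288$.

Given $\varepsilon$, take $n=\lceil\frac13\log_2(1/\varepsilon)\rceil$. Then $\eta^3\le\varepsilon$, $\eta\ge\varepsilon^{1/3}/2$ and $2n+2\le4+\frac23\log_2(1/\varepsilon)$. Appending coins independent of $(\boldsymbol S,Z)$ leaves $U$ and $\operatorname{Var}Z$ unchanged and cannot decrease $\mathsf R$. This proves the lower bound for every $d$ in the stated range. The matching upper bound on $\omega_p$ is Corollary 2(a) with $\beta=1/2$. ∎
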